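# Constrained Contextual Bandits with Optimal Regret and Violation in Every Round via Level-Set Based Estimation to Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic constrained contextual bandits (CCB) with $A$ actions, $m$ constraints and general function classes, accessed through online regression oracles with error $U$. Guo and Liu (2024) bound the expected total regret and violation by $\tilde O(T^{3/4}U^{1/4})$, and by $\tilde O(\sqrt{TU}/\varepsilon^2)$ under a Slater margin $\varepsilon$. We introduce LSE2D, a Level-Set Based Estimation to Decision framework that uses the same oracles and needs no margin. With high probability, the policy it plays in *every* round $t$ has regret $O(\sqrt{AW/t})$ and violation $O(\sqrt{AW\ell_t/t})$. Here $W=U+O(\log mT)$ and $\ell_t\le\log(2+\min\{1/\varepsilon,\sqrt{t/(AW)}\})$, and $\varepsilon$ is unknown and may be zero. We also prove that both rates are minimax optimal up to absolute constants. The exact price of a small margin for such guarantees is therefore $\sqrt{\log(1/\varepsilon)}$, and it is paid in the violation alone.

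## 1. Introduction

Many systems that learn from interaction must also meet requirements on their average behavior. An advertiser has a spending rate, a marketplace promises exposure to its sellers, and a clinic limits the frequency of side effects. Stochastic constrained contextual bandits (CCB) model such systems. The learner sees a context, picks an action, observes a reward and signed costs, and competes with the best policy whose expected costs are nonpositive.

For general function classes, Slivkins et al. (2024) and Han et al. (2023) combine square-loss regression with primal-dual updates. The LOE2D algorithm of Guo and Liu (2024) removes the need to know the Slater margin $\varepsilon$. Its regret and violation are $\tilde O(\min\{\sqrt{TU}/\varepsilon^2,T^{3/4}U^{1/4}\})$, and its authors conjecture a lower bound of the same form with $1/\varepsilon$ in place of $1/\varepsilon^2$. Later $\sqrt T$ bounds without a margin (Guo et al., 2025; Ben Yahmed, 2026) use stronger oracles that supply pointwise confidence bounds.

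These results concern totals, in which one round can offset another. Pandit et al. (2026) rule out such cancellation, but they need a known margin and pay $1/\varepsilon$ in regret. Even a cancellation-free total permits long stretches of poor policies late in the run. This leads to our question:

*With square-loss oracles alone, how close to optimal and feasible can the policy of every round be, and what does a small or zero margin cost?*

We answer it up to absolute constants.

- **Algorithm Design:** LSE2D maintains a target reward level above the optimal value and lowers it by a doubling search. It trains the policy for the next level in the background, using virtual queues and inverse-gap weighting. The new policy is deployed only after it passes a test.
- **Theoretical Analysis:** Theorem 1 bounds regret and violation in all rounds simultaneously. Summing over rounds improves all three parts of Theorem 1 of Guo and Liu (2024) and disproves their conjecture.
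- **Lower Bound:** Theorem 2 shows that the factor $\sqrt{\log(1/\varepsilon)}$ cannot be removed. This holds with one constraint and i.i.d. contexts from a known law, even if the learner only has to control cancellation-free regret and signed violation. The two theorems also match along the trade-off between regret and violation.

**Table 1:** Total regret and violation, omitting the dependence on $A$. A single entry bounds both. Logarithmic factors are omitted for earlier work.

| Algorithm | Extra requirements | Guarantee covers | No margin | Margin $\varepsilon$ |
|---|---|---|---|---|
| Guo and Liu (2024) | none | signed totals | $T^{3/4}U^{1/4}$ | $\sqrt{TU}/\varepsilon^2$ |
| Guo et al. (2025); Ben Yahmed (2026) | pointwise confidence bounds | totals | $\sqrt T$ | $\sqrt T$ |
| Pandit et al. (2026) | known $\varepsilon$ and context law, $m=1$ | cancellation-free totals | × | $\sqrt{TU}/\varepsilon$, $\sqrt{TU}$ |
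| **LSE2D** | none | **every round** | $\sqrt{TW}$, $\sqrt{TW\log T}$ | $\sqrt{TW}$, $\sqrt{TW\log(2/\varepsilon)}$ |

### Related works

**Contextual Bandits:** Inverse-gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). We borrow from Agarwal et al. (2014) and Simchi-Levi and Xu (2022) an induction over epochs in which better policies are better covered by the data. Agrawal et al. (2016) use this idea for knapsacks. Agarwal et al. (2012) prove lower bounds for unconstrained realizable problems.

**Constrained Contextual Bandits:** The closest works are those in Table 1. The confidence bounds assumed by Guo et al. (2025) and Ben Yahmed (2026) need not exist with small total width, even for finite classes (Foster et al., 2018). Ben Yahmed (2026) also obtains logarithmic regret on nondegenerate instances. Sarkar and Sinha (2026) allow adversarial contexts and reach $\sqrt T$ rates against more restrictive benchmarks, such as almost surely feasible policies. Their rate for our benchmark is $T^{3/4}$. Contextual bandits with knapsacks (CBwK) are treated by Han et al. (2023) and Guo and Liu (2025).

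**Last Iterates and Level Sets:** Liu et al. (2024) formulate uniform last-iterate guarantees for unconstrained learning. Last-iterate convergence for constrained MDPs is studied by Müller et al. (2024) and Tran et al. (2026), among others. Reducing constrained optimization to root finding is the classical level-set method (Lemaréchal et al., 1995; Aravkin et al., 2019; Lin et al., 2020). The added difficulty here is that the data for the next level must come from a policy that is good at the current one.

## 2. Problem Formulation

**Stochastic Constrained Contextual Bandits:** In round $t\le T$, the learner chooses a policy $\pi_t:\mathcal X\to\Delta(\mathcal A)$, where $|\mathcal A|=A$. The choice depends on the history $\mathcal H_{t-1}$, which includes the learner's earlier random choices. It then sees $x_t$, draws $a_t\sim\pi_t(\cdot|x_t)$, and observes $r_t(a_t)\in[0,1]$ and $c_t(a_t)\in[-1,1]^m$. The triples $(x_t,r_t,c_t)$ are i.i.d. with unknown law. Other bounded ranges reduce to these by scaling.

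**Assumption 1** *The means $f(x,a)=\mathbb E[r_t(a)|x_t=x]$ and $g_i(x,a)=\mathbb E[c_{t,i}(a)|x_t=x]$ lie in known classes $\mathcal F$ and $\mathcal G$.*

For any function $\psi(x,a)$, write $\psi(\pi)=\mathbb E_x\sum_a\pi(a|x)\psi(x,a)$.

**Regret and Constraint Violation:** The benchmark is
$$\nu^*=\max\{f(\pi):g_i(\pi)\le0\text{ for all }i\}.$$
As in Guo and Liu (2024), this problem is assumed feasible. The set of vectors $(f(\pi),g(\pi))$ is convex, and it is compact by weak-\* compactness of the set of policies. The maxima and minima over policies below are therefore attained. Define
$$\mathrm{reg}(\pi)=\nu^*-f(\pi),\qquad \mathrm{vio}(\pi)=\max_i\,(g_i(\pi))_+ .$$
The signed totals of Guo and Liu (2024) are $\mathcal R(T)=\mathbb E\sum_t\mathrm{reg}(\pi_t)$ and $\mathcal V(T)=\max_i\mathbb E\sum_tg_i(\pi_t)$. They are at most the cancellation-free totals
$$\mathcal R^+(T)=\mathbb E\sum_t(\mathrm{reg}(\pi_t))_+,\qquad\mathcal V^+(T)=\mathbb E\sum_t\mathrm{vio}(\pi_t).$$

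**Online Regression Oracles:** Before round $t$, the oracles output functions $\hat f_t$ and $\hat g_{t,i}$. We clip them to $[0,1]$ and $[-1,1]$, which cannot increase their errors.

**Assumption 2** *For any learner, with probability at least $1-p$, the sum $\sum_{t\le T}(\hat f_t-f)^2(x_t,a_t)$ and all the sums $\sum_{t\le T}(\hat g_{t,i}-g_i)^2(x_t,a_t)$ are at most $U$.*

For finite classes one may take $U=O(\log(m|\mathcal F||\mathcal G|/p))$ (Foster and Rakhlin, 2020, 2023). Throughout, we set
$$\iota=\log\big(3(m+1)T/p\big),\qquad W=U+\iota .$$

## 3. Level-Set Based Estimation to Decision

The algorithm has an optional parameter $\kappa\ge1$ that trades regret for violation, with default $\kappa=1$. For a level $\theta\in\mathbb R$, let
$$D_\theta(\pi)=\max\{\theta-f(\pi)/\kappa,\ g_1(\pi),\dots,g_m(\pi)\},\qquad d(\theta)=\min_\pi D_\theta(\pi).$$
The largest root of $d$ is $\theta^*=\nu^*/\kappa$, and LSE2D approaches it from above. Its state consists of a level $\theta$, an estimate $\eta$ of $d(\theta)$, a step $\sigma$ and a deployed policy $q$.

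---

**LSE2D Framework**

**Initialization:** $\theta=\eta=3$, $\sigma=1$, and $q$ is uniform. Let $n_0$ be the least odd integer that is at least $32\iota$.

Repeat the following epoch until round $T$. Set
$$n=\lceil10^9AW/\eta^2\rceil,\qquad\gamma=24A/\eta,\qquad\beta=\sqrt{W/n},\qquad\theta'=\theta-\sigma .$$
Play $\pi_t=q$ for $2n$ rounds, passing all feedback to the oracles.

- **Residual Estimation (first $n$ rounds):** Sample $n_0$ of these rounds in advance, independently and uniformly, and store their predictors. Let $\bar f$ and $\bar g_i$ be the pointwise medians of the stored predictors. Put $\hat\psi=(\theta'-\bar f/\kappa,\bar g_1,\dots,\bar g_m)$.

- **Estimation to Decision and Virtual Queue Update (last $n$ rounds):** Call the contexts of these rounds $x_1,\dots,x_n$, and let $Q_1=0\in\mathbb R^{m+1}$. For $s=1,\dots,n$, form the probability vector $w_s$ with $w_{s,i}\propto\exp(\beta Q_{s,i})$ and the index $I_s=\langle w_s,\hat\psi\rangle$. Define the policy
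$$u_s(a|x)=\frac1{\alpha_s(x)+\gamma\big(I_s(x,a)-\min_{a'}I_s(x,a')\big)},\tag{1}$$
where $\alpha_s(x)\in[1,A]$ normalizes it. Update
$$Q_{s+1}=Q_s+y_s,\qquad y_s=\sum_au_s(a|x_s)\hat\psi(x_s,a).$$

- **Level Update:** Let $q'=\frac1n\sum_su_s$ and $\eta'=\frac1n\max_iQ_{n+1,i}$. If $\eta'\ge\eta/2$, *accept* and replace $(\theta,\eta,\sigma,q)$ by $(\theta',\eta',2\sigma,q')$. Otherwise *reject* and replace $\sigma$ by $\sigma/2$.

---

The components play the following roles.

- **Residual estimation:** The medians turn the oracles' total error into an error bound under $q$. The oracles run once and are never restarted. Each round evaluates $O(m\iota)$ stored predictors on $A$ actions.
- **Estimation to decision:** The policies $u_s$ are only simulated during training, so fluctuations of the queues do not affect play. The context law is not needed. To play an accepted $q'$, one draws a fresh index $s$ in each round.
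- **Level update:** A rejection signals that the trial level may be too close to the root, or below it. Doubling the step after each acceptance crosses flat parts of $d$ in logarithmically many epochs. Flat parts are what a small margin allows.

## 4. Theoretical Results

The margin enters our bounds only through the sensitivity
$$\lambda=\sup\{(f(\pi)-\nu^*)_+/\mathrm{vio}(\pi):\mathrm{vio}(\pi)>0\}\in[0,\infty],$$
where $\sup\emptyset=0$. The next assumption is optional.

**Assumption 3** *Some policy $\pi_0$ has $g_i(\pi_0)\le-\varepsilon$ for all $i$.*

It implies $\lambda\le\nu^*/\varepsilon\le1/\varepsilon$ when $\varepsilon>0$. Indeed, if $\mathrm{vio}(\pi)=v$, then $(\varepsilon\pi+v\pi_0)/(\varepsilon+v)$ is feasible, and so $f(\pi)\le\nu^*(1+v/\varepsilon)$.

**Theorem 1** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, LSE2D satisfies the following with probability at least $1-2p$. For all $t\le T$,*
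$$\mathrm{reg}(\pi_t)\le C\kappa\sqrt{\frac{AW}t},\qquad\mathrm{vio}(\pi_t)\le C\sqrt{\frac{AW\ell_t}t},\qquad \ell_t=\log\Big(2+\frac1\kappa\min\Big\{\lambda,\sqrt{\frac t{AW}}\Big\}\Big).$$
*In particular, for $\kappa=1$ and $p=T^{-2}$,*
$$\mathcal R^+(T)=O(\sqrt{AWT}),\qquad\mathcal V^+(T)=O(\sqrt{AWT\log T}).$$
*If Assumption 3 also holds, then $\mathcal V^+(T)=O(\sqrt{AWT\log(2/\varepsilon)})$. For CBwK with budgets $bT$ and hard stopping,*
$$\mathcal R(T)=O\Big((1+\nu^*/b)\sqrt{AWT\log(2+\nu^*/b)}\Big).$$

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $A,T\ge2$, $L\ge C\log T$, $T\ge CAL$ and $\varepsilon\in[0,1]$. Put*
$$\Gamma=\sqrt{ALT},\qquad\bar\lambda=\min\{1/\varepsilon,\sqrt{T/(AL)}\}.$$
*Each statement below holds for some family of instances with $m=1$, margin $\varepsilon$, a common context law, and $\log|\mathcal F|,\log|\mathcal G|\le L$.*

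*(i) Every learner has $\mathcal R(T)\ge c\Gamma$ on some instance.*

*(ii) Given $1\le\kappa\le\bar\lambda/C$, every learner with $\mathcal R^+(T)\le\kappa\Gamma$ on all instances has $\mathcal V(T)\ge c\Gamma\sqrt{\log(\bar\lambda/\kappa)}$ on some instance.*

**Remark 3** In the range of Theorem 2 we may take $W=\Theta(L)$. The minimax value of $\max\{\mathcal R^+(T),\mathcal V^+(T)\}$, for the worst classes of log-size $L$, is therefore
$$\Theta\Big(\sqrt{ALT\,\log\big(2+\min\{1/\varepsilon,\sqrt{T/(AL)}\}\big)}\Big).$$
For the lower bound, use (i) if $\bar\lambda\le C^2$, and (ii) with $\kappa=\sqrt{\bar\lambda}$ otherwise. Every-round bounds sum to cancellation-free bounds, so the rates of Theorem 1 cannot be uniformly improved by more than a constant. Part (ii) also matches the dependence on $\kappa$.

**Remark 4** With $A$ fixed, $U$ polylogarithmic and $\varepsilon=T^{-1/4}$, Theorem 1 gives $\tilde O(\sqrt T)$ for both signed totals. Remark 2 of Guo and Liu (2024) conjectures $\Omega(T^{3/4})$ in this case. Their CBwK proof treats $\nu^*/b$ as a constant, and under that convention our bound is $O(\sqrt{AWT})$. If $\varepsilon$ is known, the choice $\kappa=1/\varepsilon$ recovers the rates of Pandit et al. (2026), now in every round, with $m$ constraints and an unknown context law.

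### 4.1. A Key Lemma of "Residual + Coverage"

We begin with the shape of $d$. For $\theta>\theta^*$, let $\Lambda(\theta)=(\theta-\theta^*)/d(\theta)$.

**Lemma 5** *The function $d$ is convex, nondecreasing and 1-Lipschitz. It vanishes at $\theta^*$ and is positive exactly on $(\theta^*,\infty)$. On that interval $\Lambda$ is nonincreasing, and*
$$1\le\Lambda(\theta)\le1+\kappa^{-1}\min\{\lambda,1/d(\theta)\}.$$

**Proof** The function $D_\theta(\pi)$ is jointly convex in $(\theta,\pi)$, and it is nondecreasing and 1-Lipschitz in $\theta$. Minimizing over $\pi$ preserves these properties. We have $d(\theta)\le0$ exactly when some feasible policy has $f(\pi)\ge\kappa\theta$, that is, when $\theta\le\theta^*$. Continuity gives $d(\theta^*)=0$. Convexity then makes $\Lambda$ nonincreasing, and the Lipschitz property gives $\Lambda\ge1$. Finally, a minimizer $\pi$ of $D_\theta$ has $\mathrm{vio}(\pi)\le d(\theta)$, so
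$$\kappa(\theta-d(\theta))\le f(\pi)\le\nu^*+\min\{\lambda d(\theta),1\}.\qquad\blacksquare$$

We measure how well data from $q$ cover $\pi$ by
$$\mathrm{Cov}(\pi,q)=\mathbb E_x\sum_a\frac{\pi(a|x)}{q(a|x)}.$$
This quantity is nonnegative, linear in $\pi$ and convex in $q$. Within an epoch, write $\hat D(\pi)=\max_i\hat\psi_i(\pi)$. The key lemma bounds the residual of the trained policy and its coverage of all other policies in a single inequality.

**Lemma 6** *With probability at least $1-2p$, every completed epoch with $\theta'\in[-6,3]$ satisfies, for all policies $\pi$,*
$$|\hat D(\pi)-D_{\theta'}(\pi)|\le16\sqrt{W\,\mathrm{Cov}(\pi,q)/n},\tag{2}$$
$$|\eta'-\hat D(q')|\le10\sqrt{W/n},\tag{3}$$
$$\eta'+\mathrm{Cov}(\pi,q')/\gamma\le\hat D(\pi)+A/\gamma+24\sqrt{W/n}.\tag{4}$$

We work on this event in the rest of the proof of the every-round bounds.

**Lemma 7** *At the start of every epoch, $\theta^*<\theta\le3$, $\sigma\le6$, and:*

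*(a) $\frac23\eta\le d(\theta)\le D_\theta(q)\le\frac43\eta$;*

*(b) $\mathrm{Cov}(\pi,q)\le36A\,D_\theta(\pi)/\eta$ for all $\pi$;*

*(c) $d(\theta+\sigma/2)\le3\eta$;*

*(d) $1/16\le\sigma/d(\theta)\le8\Lambda(\theta)$.*

*If the epoch ends in a rejection, then $d(\theta-\sigma)\le\frac78d(\theta)$.*

Property (c) is what lets the algorithm test a level at which it has never played. Mixing a good policy for $\theta-\sigma$ with a good policy for $\theta+\sigma/2$ gives a good policy for $\theta$. By (b), the deployed policy covers this mixture, and hence both of its components.

### 4.2. Constraint violation bound

Let $d_k$ and $\Lambda_k$ be the values of $d(\theta)$ and $\Lambda(\theta)$ at the start of epoch $k$. Counting acceptances and rejections gives the following.

**Lemma 8** *If round $t$ lies in epoch $k$, then $d_k^2\le C_1AW\log(2\Lambda_k)/t$, where $C_1$ is an absolute constant.*

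By Lemma 7(a), $\mathrm{vio}(\pi_t)\le D_\theta(q)\le2d_k$. If $d_k\le\sqrt{AW/t}$, the violation bound of Theorem 1 follows at once. Otherwise $1/d_k\le\sqrt{t/(AW)}$, and Lemma 5 gives $\log(2\Lambda_k)\le2\ell_t$. The bound then follows from Lemma 8.

### 4.3. Regret Bound

Lemma 7(a) also gives $f(\pi_t)/\kappa\ge\theta-2d_k$. Hence
$$\mathrm{reg}(\pi_t)\le\kappa(\theta^*-\theta+2d_k)=\kappa(2-\Lambda_k)d_k .$$
If $\Lambda_k\ge2$, the regret is nonpositive. If $\Lambda_k<2$, it is at most $\kappa d_k$, and Lemma 8 gives $d_k=O(\sqrt{AW/t})$. This explains why the logarithm is absent from the regret.

The totals in Theorem 1 follow from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\ell_t\le\ell_T$. The failure event contributes at most $2pT$.

### 4.4. LSE2D for CBwK

In CBwK, consumptions lie in $[0,1]^m$, a null action consumes nothing, and play stops when the use of some resource reaches $bT$, where $0<b\le1$. Take the cost to be consumption minus $b$. Assumption 3 holds with $\varepsilon=b$, so $\lambda\le\nu^*/b$.

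Consider the run continued for all $T$ rounds. By the every-round violation bound and Azuma's inequality, with probability at least $1-3p$ the use of each resource up to each round $t$ is at most $bt+Y$, for a deterministic
$$Y=O\big(\sqrt{AWT\log(2+\nu^*/b)}\big).$$
On this event play does not stop in the first $t_0=\max\{0,\lceil T-Y/b\rceil-1\}$ rounds. The expected reward is thus at least $t_0\nu^*-\mathcal R^+(T)-3pT$. The regret is at most $\nu^*(Y/b+1)+O(\sqrt{AWT})$, which completes the proof of Theorem 1. ∎

## 5. Lower Bound

In the hard instance, a default action has high reward and a slightly positive cost. For each of $J$ scales $\delta_j$, there may be a hidden feasible policy that leaves the default on only a $\delta_j$ fraction of contexts. Until the learner rules this out, it incurs regret by probing other actions at a rate above $\delta_j$. The scales must therefore be examined one after another, while the violation accumulates.

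The next lemma quantifies how many probes are needed, even when the learner chooses the contexts on which to probe.

**Lemma 9** *Let $A\le T$ and $N\ge(3T)^{16}$. Consider instances $0,1,\dots,N$ with a common context law. Their feedback agrees and is deterministic given $(x,a)$, except for a variable $y\in\{-1,1\}$. Its mean is $\mu(a)$ in instance $0$ and $\mu(a)+\phi_h(x,a)$ in instance $h$, where $|\mu|,|\phi_h|\le1/2$.*

*Suppose that for each $a$, the variables $\phi_1(x,a),\dots,\phi_N(x,a)$ are independent and centered with variance at most $s^2$, and that they vanish for $a\notin\mathcal B$. Put*
$$\zeta_t=\mathbb E_x\,\pi_t(\mathcal B|x),\qquad Z_t=\zeta_1+\dots+\zeta_t .$$
*If a stopping time $\tau\le T$ always satisfies $s^2Z_\tau\le\frac1{32}\log N$, then every $E\in\mathcal H_\tau$ has*
$$\frac1N\sum_{h=1}^N\mathbb P_h(E)\ge\mathbb P_0(E)-\frac1T .$$

Appendix D proves the lemma, and Appendix E derives Theorem 2.

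## 6. Conclusion

Square-loss oracles suffice to keep the policy of every round nearly optimal and nearly feasible, without a Slater margin. The minimax rate for this task, and for cancellation-free totals, depends on the margin through $\sqrt{\log(1/\varepsilon)}$. Theorem 2(ii) uses cancellation-free regret, so it does not decide whether this factor is needed when both totals are signed. We have not optimized the numerical constants.

## Appendix A. Proof of Lemma 6

**Population errors.** Fix one of the $m+1$ oracles. Let $X_t\in[0,4]$ be its squared error in round $t$, and let $\chi_t=\mathbb E[X_t|\mathcal H_{t-1}]$. By convexity of the exponential,
$$\mathbb E[e^{-X_t/4}|\mathcal H_{t-1}]\le1-(1-e^{-1})\chi_t/4\le e^{-\chi_t/8}.$$
Thus $\exp(\sum_t(\chi_t/8-X_t/4))$ has expectation at most one. By Markov's inequality, $\sum_t\chi_t\le2\sum_tX_t+8\iota$ except with probability $e^{-\iota}$. On the event of Assumption 2, this gives $\sum_t\chi_t\le8W$.

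**Medians.** In the first half of an epoch, $\chi_t$ is the mean squared error of the round-$t$ predictor under $q$. Call round $t$ bad if $\chi_t>64W/n$. When $\sum_t\chi_t\le 8W$, at most $n/8$ rounds are bad. The sampled indices are independent of the data of this half. By Hoeffding's inequality, at most $n_0/4$ of them are bad, except with probability $e^{-n_0/32}\le e^{-\iota}$.

At each $(x,a)$, at least $n_0/2$ stored predictors have absolute error at least that of the median. At least $n_0/4$ of these are not bad. The squared error of the median is therefore at most $4/n_0$ times the sum of the squared errors of the stored predictors that are not bad. Its mean under $q$ is at most $256W/n$.

For any function $\varphi$, the Cauchy–Schwarz inequality and $\pi^2\le\pi$ give
$$|\varphi(\pi)|^2\le\mathrm{Cov}(\pi,q)\cdot\mathbb E_x\sum_aq(a|x)\varphi(x,a)^2 .$$
Applying this to the error of each coordinate of $\hat\psi$, and using $\kappa\ge1$, proves (2).

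**Lyapunov drift.** Condition on the history up to the middle of the epoch. Since $\theta'\in[-6,3]$, all coordinates of $\hat\psi$ lie in $[-7,3]$. We use the exponential-weights potential $\Phi(Q)=\beta^{-1}\log\sum_ie^{\beta Q_i}$ (Freund and Schapire, 1997). Hoeffding's lemma gives
$$\Phi(Q_{s+1})-\Phi(Q_s)\le\langle w_s,y_s\rangle+100\beta/8 .$$
Since $\Phi(Q_1)\le W/\beta$ and $\Phi(Q_{n+1})\ge n\eta'$, we obtain
$$\eta'\le\frac1n\sum_s\langle w_s,y_s\rangle+14\sqrt{W/n}.\tag{5}$$

Given the earlier contexts, $y_s$ has mean $\hat\psi(u_s)$. Apply the Azuma–Hoeffding inequality, with range length $10$, to each coordinate of $y_s-\hat\psi(u_s)$ and to $\langle w_s,y_s-\hat\psi(u_s)\rangle$. Except with probability $2(m+2)e^{-2W}$, all $m+2$ averages over $s$ have absolute value at most $10\sqrt{W/n}$. This proves (3). Together with (5), it also gives
$$\eta'\le\frac1n\sum_s\langle w_s,\hat\psi(u_s)\rangle+24\sqrt{W/n}.\tag{6}$$

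**Coverage.** By (1), the quantity $1/u_s(a|x)-\gamma I_s(x,a)$ does not depend on $a$. Its averages under $\pi$ and under $u_s$ are therefore equal, which means that
$$\mathrm{Cov}(\pi,u_s)=A+\gamma\langle w_s,\hat\psi(\pi)-\hat\psi(u_s)\rangle .$$
Average over $s$. Convexity of $\mathrm{Cov}(\pi,\cdot)$, the bound $\langle w_s,\hat\psi(\pi)\rangle\le\hat D(\pi)$, and (6) yield (4).

At most $T/2$ epochs are completed, and each contributes failure probability at most $4(m+1)e^{-\iota}$. The total failure probability is at most $p+(2T+1)(m+1)e^{-\iota}\le2p$. ∎

## Appendix B. Proof of Lemma 7

Initially $D_3(\pi)\in[2,3]$ and $\mathrm{Cov}(\pi,q)=A$ for all $\pi$, and $d(3.5)\le3.5$. All the invariants therefore hold. Assume that they hold at the start of a completed epoch. Then $\theta'\in[-6,3]$, so Lemma 6 applies. Write $D'=D_{\theta'}$ and $\xi=1/500$.

**Step 1: accuracy at the trial level.** Let $\pi^+$ minimize $D_{\theta+\sigma/2}$. Given $\pi$, put $\tilde\pi=\frac13\pi+\frac23\pi^+$. Since $\theta=\frac13\theta'+\frac23(\theta+\sigma/2)$, joint convexity and (c) give $D_\theta(\tilde\pi)\le\frac13D'(\pi)+2\eta$. By (b),
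$$0\le\mathrm{Cov}(\pi,q)\le3\,\mathrm{Cov}(\tilde\pi,q)\le36A\,(D'(\pi)+6\eta)/\eta .$$
Substitute this into (2). The choice of $n$ and the AM–GM inequality give
$$|\hat D(\pi)-D'(\pi)|\le\frac{96}{\sqrt{10^9}}\sqrt{\eta\,(D'(\pi)+6\eta)}\le\xi\,(D'(\pi)+7\eta).\tag{7}$$

**Step 2: accuracy of the test.** We have $24\sqrt{W/n}\le\xi\eta$ and $A/\gamma=\eta/24$. Since $1/24+8\xi\le1/16$, inequalities (4) and (7) give, for all $\pi$,
$$\eta'+\mathrm{Cov}(\pi,q')/\gamma\le(1+\xi)D'(\pi)+\eta/16.\tag{8}$$
Choose $\pi$ to minimize $D'$, and recall that $d(\theta')\le d(\theta)\le\frac43\eta$. Then
$$\eta'\le d(\theta')+\eta/12\le17\eta/12 .$$
Next, (7) and (3) give
$$(1-\xi)(D'(q')+7\eta)\le\hat D(q')+7\eta\le\eta'+(7+\xi)\eta ,$$
so $D'(q')+7\eta\le9\eta$. A second use of (7) and (3) gives $D'(q')\le\eta'+10\xi\eta$. In summary,
$$\eta'-\eta/12\le d(\theta')\le D'(q')\le\eta'+\eta/12.\tag{9}$$

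**Step 3: rejection.** If $\eta'<\eta/2$, then (9) and (a) give $d(\theta')\le\frac7{12}\eta\le\frac78d(\theta)$. The Lipschitz property implies $\sigma\ge d(\theta)/8$, so the lower bound in (d) survives the halving of $\sigma$. The other invariants either do not involve $\sigma$ or are preserved when it decreases.

**Step 4: acceptance.** Suppose $\eta'\ge\eta/2$.

- Since $\eta/12\le\eta'/6$, inequality (9) gives (a) for the new state. In particular $d(\theta')>0$, so $\theta'>\theta^*\ge0$. The new step is $2(\theta-\theta')\le6$.
- Since $\eta'\ge\eta/16$, inequality (8) gives $\mathrm{Cov}(\pi,q')\le(1+\xi)\gamma D'(\pi)$. As $\gamma=24A/\eta\le34A/\eta'$, this proves (b).
- The new level plus half the new step equals $\theta$, and $d(\theta)\le\frac43\eta\le\frac83\eta'$. This proves (c), and it also shows $d(\theta)\le4d(\theta')$.
- The ratio $\sigma/d(\theta)$ at least doubles, so the lower bound in (d) persists. For the upper bound, Lemma 5 gives $2\sigma\le2(\theta-\theta^*)=2\Lambda(\theta)d(\theta)\le8\Lambda(\theta')d(\theta')$. ∎

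## Appendix C. Proof of Lemma 8

Index the state by the epoch. Levels never increase, so $d_j$ is nonincreasing and $\Lambda_j$ is nondecreasing in $j$. By Lemma 7(d), the ratio $\sigma_j/d_j$ lies in $[1/16,8\Lambda_k]$ for all $j\le k$. An acceptance at least doubles this ratio, and a rejection halves it. Among epochs $1,\dots,k-1$, any run of equal outcomes thus has length at most $h=\lceil7+\log_2\Lambda_k\rceil$.

A block with no rejection immediately followed by an acceptance consists of acceptances and then rejections, so its length is at most $2h$. Hence any $H=2h+1$ consecutive epochs before $k$ contain a rejection at some $j$ and an acceptance at $j+1$. By convexity and Lemma 7,
$$d_{j+2}=d(\theta_j-\sigma_j/2)\le\tfrac12d_j+\tfrac12d(\theta_j-\sigma_j)\le\tfrac{15}{16}d_j .$$
It follows that $d_k\le(15/16)^{\lfloor(k-j)/H\rfloor}d_j$ for all $j\le k$.

Lemma 7(a) gives $\frac34d_j\le\eta_j\le\frac32d_j\le\frac92$. Epoch $j$ therefore lasts at most $8\cdot10^9AW/d_j^2$ rounds, and
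$$t\le8\cdot10^9AW\sum_{j\le k}d_j^{-2}\le8\cdot10^9\,\frac{AWH}{d_k^2}\sum_{i\ge0}(15/16)^{2i}.$$
The last series is less than $9$, and $H=O(\log(2\Lambda_k))$. ∎

## Appendix D. Proof of Lemma 9

We use a sequential form of the truncated second-moment method (see Ingster and Suslina, 2003). All expectations are under instance $0$.

In round $t$, the likelihood ratio of instance $h$ is multiplied by $1+\omega_t\phi_h(x_t,a_t)$, where $\omega_t=y_t/(1+y_t\mu(a_t))$. Given $\mathcal H_{t-1}$, $x_t$ and $a_t$, the variable $\omega_t$ has mean zero and second moment $1/(1-\mu(a_t)^2)\le2$.

Let $B=N^{1/8}$. Let $M_{h,t}$ be the likelihood ratio, stopped at $\tau$ or when it first exceeds $B$, whichever comes first. Call $h$ *live* in round $t$ if $t\le\tau$ and $M_{h,t-1}\le B$. Define
$$\bar M_t=\frac1N\sum_hM_{h,t},\qquad S_t=\frac1N\sum_hM_{h,t}^2 .$$
The hypotheses imply $2AT\le N^{1/4}$.

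**The average stays near one.** The process $\bar M_t$ is a martingale. To handle the dependence of $a_t$ on $x_t$, bound the squared increment by a sum over all actions. By independence and centering,
$$\mathbb E[(\bar M_t-\bar M_{t-1})^2|\mathcal H_{t-1}]\le\frac2{N^2}\sum_a\mathbb E_x\Big(\sum_{h\text{ live}}M_{h,t-1}\phi_h(x,a)\Big)^2\le\frac{2AB^2}N .$$
Hence $\mathbb E|\bar M_T-1|\le\sqrt{2ATB^2/N}\le N^{-1/4}$.

**Truncation removes little mass.** Let $Y_a=\sum_{h\text{ live}}M_{h,t-1}^2\phi_h(x_t,a)^2$. Given $\mathcal H_{t-1}$, its mean is at most $s^2NS_{t-1}$ and its variance is at most $NB^4$. It vanishes if $a\notin\mathcal B$ or $t>\tau$. Therefore
$$Y_{a_t}\le\mathbf 1\{a_t\in\mathcal B,\ t\le\tau\}\,s^2NS_{t-1}+\sum_a\big|Y_a-\mathbb E[Y_a|\mathcal H_{t-1}]\big| .$$
Since $\mathbb E[S_t-S_{t-1}|\mathcal H_{t-1}]\le\frac2N\mathbb E[Y_{a_t}|\mathcal H_{t-1}]$, we get
$$\mathbb E[S_t|\mathcal H_{t-1}]\le\big(1+2s^2\zeta_t\mathbf 1\{t\le\tau\}\big)S_{t-1}+2AB^2/\sqrt N .$$
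Multiply by the $\mathcal H_{t-1}$-measurable factor $\exp(-2s^2Z_{t\wedge\tau})$ and iterate. This gives
$$\mathbb E[S_Te^{-2s^2Z_\tau}]\le1+2ATN^{-1/4}\le2 .$$
By the hypothesis on $Z_\tau$, we have $\mathbb ES_T\le2N^{1/16}$.

**Change of measure.** If $M_{h,T}\le B$, then $M_{h,T}$ equals the likelihood ratio at time $\tau$. Consequently,
$$\frac1N\sum_h\mathbb P_h(E)\ge\mathbb E\Big[\mathbf 1_E\,\frac1N\sum_hM_{h,T}\mathbf 1\{M_{h,T}\le B\}\Big]\ge\mathbb P_0(E)-\mathbb E|\bar M_T-1|-\frac{\mathbb ES_T}B .$$
The two error terms sum to at most $3N^{-1/16}\le1/T$. ∎

## Appendix E. Proof of Theorem 2

Let $N=\lfloor e^{L/2}\rfloor$. For $C$ large enough, we have $N\ge(3T)^{16}$, $\log N\ge L/4$ and $T\ge\max\{A,32\}$.

**Part (i).** Let the context $x=(x^1,\dots,x^N)$ be uniform on $\mathcal A^N$. All costs equal $-1$, and the reward is $(1+y)/2$. Set $\mu=0$ and
$$\phi_h(x,a)=\Delta\,(\mathbf 1\{x^h=a\}-1/A),\qquad\Delta=\sqrt{A\log N/(32T)}\le1/2 .$$
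Lemma 9 applies with $\mathcal B=\mathcal A$, $s^2=\Delta^2/A$ and $\tau=T$. Let $X\in[0,T]$ be the total reward, so that $\mathbb E_0X=T/2$. Integrating the tail probabilities of $T-X$ gives $\frac1N\sum_h\mathbb E_hX\le T/2+1$. Instance $h$ has $\nu^*\ge1/2+\Delta/4$. Some instance therefore has $\mathcal R(T)\ge\Delta T/4-1\ge c\Gamma$.

**Part (ii): parameters.** Let $\rho=\bar\lambda/\kappa$, and take $C\ge2^{40}$, so that $\rho\ge2^{40}$. Define
$$J=\lfloor\tfrac14\log_2\rho\rfloor,\qquad v=2^{-8}\sqrt J\,\Gamma/T,\qquad\delta_*=\frac v{v+\varepsilon},$$
$$\delta_j=2^{j-J-7}\delta_*,\qquad z_j=16T\delta_j/J\qquad(0\le j\le J).$$
We have $v+\varepsilon\le2\sqrt J/\bar\lambda\le1/2$ and $J2^J\le\sqrt\rho$. These imply
$$\delta_0\ge2^{-8}\sqrt\rho\,v\ge4v,\qquad z_0\ge2^{-12}\sqrt\rho\,\kappa\Gamma\ge256\kappa\Gamma,\qquad z_J\le\delta_*T/8.\tag{10}$$

**Instances.** Let $K=A-1$. Action $0$ is the default and has reward $1$. The actions in $\mathcal B=\{1,\dots,K\}$ are probes and have reward $0$. A context has independent coordinates $x^{j,h}$ for $j\in[J]$ and $h\in[N]$. The coordinate $x^{j,h}$ equals each probe with probability $\delta_j/K$, and equals $0$ otherwise.

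Costs take values in $\{-1,1\}$. In instance $0$, the mean cost is $v$ for the default and $-\varepsilon$ for each probe. Instance $(j,h)$ adds
$$\phi_{j,h}(x,a)=-\frac{2v}{\delta_j}\Big(\mathbf 1\{x^{j,h}=a\}-\frac{\delta_j}K\Big)$$
to the mean cost of each probe $a$. By (10), $|\phi_{j,h}|\le1/2$. For fixed $a$, these variables are independent and centered, with variance at most $s_j^2=4v^2/(K\delta_j)$.

There are $1+JN\le e^L$ instances. In each of them, always playing action $1$ has expected cost $-\varepsilon$, so Assumption 3 holds.

The reward of $\pi_t$ is $1-\zeta_t$. In instance $0$, its cost is $v-(v+\varepsilon)\zeta_t$, so $\nu^*=1-\delta_*$ and $\mathrm{reg}(\pi_t)=\zeta_t-\delta_*$. In instance $(j,h)$, the policy that plays $x^{j,h}$ has reward $1-\delta_j$ and cost at most $v-2v(1-\delta_j)\le0$. In that instance, therefore, $\mathrm{reg}(\pi_t)\ge\zeta_t-\delta_j$.

**Small violation forces many probes.** Suppose that $\mathcal R^+(T)\le\kappa\Gamma$ on all instances and that $\mathcal V(T)\le vT/2$ on instance $0$. The violation bound gives $\mathbb E_0Z_T\ge\delta_*T/2$. The regret bound and (10) give $\mathbb E_0(Z_T-\delta_*T)_+\le\kappa\Gamma\le\delta_*T/4$. Hence $\mathbb E_0\min\{Z_T,\delta_*T\}\ge\delta_*T/4$, and
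$$\mathbb P_0(Z_T\ge z_J)\ge\mathbb P_0(Z_T\ge\delta_*T/8)\ge1/8 .$$

**Some scale is crossed quickly.** Let $\tau_j=\min\{t:Z_t\ge z_j\}$, with $\min\emptyset=\infty$. For $j\in[J]$, let
$$E_j=\{\tau_j\le T,\ \tau_j-\tau_{j-1}\le2T/J\}.$$
When $Z_T\ge z_J$, at least $J/2$ of these events occur. Some $j$ therefore has $\mathbb P_0(E_j)\ge1/16$.

Put $\tau=\min\{\tau_j,T\}$. Then $E_j\in\mathcal H_\tau$ and $Z_\tau\le z_j+1\le2z_j$, so
$$s_j^2Z_\tau\le\frac{128v^2T}{KJ}=\frac{AL}{512K}\le\frac L{256}\le\frac{\log N}{32}.$$
By Lemma 9, some $h$ has $\mathbb P_{j,h}(E_j)\ge1/16-1/T\ge1/32$.

**A quick crossing causes regret.** On $E_j$, in instance $(j,h)$,
$$\sum_{\tau_{j-1}<t\le\tau_j}\mathrm{reg}(\pi_t)\ge z_j-(z_{j-1}+1)-\frac{2T\delta_j}J=\frac{3z_j}8-1\ge\frac{z_j}4 .$$
Thus $\mathcal R^+(T)\ge z_j/128\ge2\kappa\Gamma$ in that instance, which is a contradiction. We conclude that instance $0$ has
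$$\mathcal V(T)>vT/2=2^{-9}\Gamma\sqrt J\ge c\,\Gamma\sqrt{\log(\bar\lambda/\kappa)}.\qquad\blacksquare$$
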